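\documentclass{ieeeconf}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assmp}{Assumption}
\newcommand{\thmtitle}[1]{\mbox{}{\bf\textit{(#1).}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\textbf{Information Limits of Regular Latest-Sample Model Updates in Networked Systems}}
\author{Claude}
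\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we ask how well a network can identify an additive input-output model when the output is broadcast, the inputs are known only locally, and every sample is discarded after one update. We take i.i.d.\ inputs with an unknown joint law and Gaussian output noise of known variance. We consider all smooth finite-dimensional stochastic approximation methods that are regular, meaning that they have a stable equilibrium which returns the true parameter for all nearby input laws and parameters. Suppose that three groups of agents can each steer the output, and are well separated on the scale over which current inputs are shared. We prove that every unbiased local estimating function is then a Stein identity in the output. This gives a necessary and sufficient condition for a regular method to exist, and the exact infimum of the asymptotic covariance. The infimum does not depend on the graph, and a neighbor-to-neighbor algorithm with suitably chosen instruments approaches it. For one output whose range is a fixed multiple of the noise level, the asymptotic excess prediction error with $n$ parameters is at least $e^{\Omega(n\log n)}$ times that of least squares for every input law, and the order of this exponent is optimal. For models affine in the parameters, keeping one past sample reduces the factor to the order of the network diameter.
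\\[1ex]
\textit{keywords}: Model identification, networked systems, stochastic approximation, instrumental variables, efficiency bounds.
\end{abstract}

\section{Introduction}

Controllers for large networks rely on models that must be corrected while the system runs. In a power distribution feeder, each agent knows its own injection, a fusion center announces the measured voltages, and the agents communicate with their neighbors. Khatana, Chang and Wang~\cite{kcw} describe such a system by an additive model, which we write with measurement noise as
\begin{equation}\label{eq:model}
\begin{aligned}
y(t)&=\phi(u(t),\theta^\star)+\eps(t),\\
\phi(u,\theta)&:=\frac1N\sum_{i=1}^N\phi_i(u_i,\theta_i).
\end{aligned}
\end{equation}
Agent $i$ holds the input $u_i$ and estimates the block $\theta_i$ of $\theta\in\R^n$. Every agent receives $y(t)\in\R^p$.

An attractive feature of the method in~\cite{kcw} is that it uses each sample once and then discards it. This creates a difficulty. The least-squares gradient of agent $i$ is its own sensitivity times the global residual \emph{of the same sample}, and the residual involves inputs from the far side of the network. By the time these could reach agent $i$, its own input is gone. The question of this article is therefore the following. \emph{Which models can be identified by updates that use only the latest sample, and with what accuracy?}

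\subsection{Literature Review}

When each agent has complete observations of its own, distributed recursions can attain the centralized asymptotic covariance~\cite{kmp}. In~\eqref{eq:model} each observation is split among the agents, and existing methods reassemble it. The recursive estimator of~\cite{slv} has a fusion center collect the local predictions and return the residual. The methods of~\cite{yys} revisit a stored data set, keep auxiliary variables for each sample, and pipeline the consensus steps. Capacity-constrained online learning~\cite{rar} bounds the number of past rounds awaiting feedback, but allows at least one.

The closest work is~\cite{kcw}, which avoids both devices by applying a reformulation for static linear equations~\cite{hms} to a data stream. Lemma~\ref{lem:bias} below shows that the resulting problem has the wrong minimizer in general. We know of no earlier characterization of what latest-sample methods can achieve for~\eqref{eq:model}. A related question in econometrics is regression with variables that are never observed together, where one typically obtains only bounds on the coefficients~\cite{dgm}.

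The main contributions are as follows. They concern i.i.d.\ inputs of unknown law, Gaussian noise of known variance, and the regular methods defined in Section~\ref{sec:frame}.
\begin{enumerate}
\item Under a separation condition on the network (Assumption~\ref{as:sep}), we determine all unbiased local estimating functions, for nonlinear models and vector outputs (Theorem~\ref{thm:class}).
\item Under the same condition, we determine when a regular method exists and find the exact infimum of its asymptotic covariance (Theorem~\ref{thm:limit}). An algorithm that exchanges only auxiliary variables approaches the infimum, given instruments tuned to the data law (Theorem~\ref{thm:alg}). Sharing current inputs with nearby agents therefore gains nothing.
\item We prove that, for a fixed number $p$ of outputs and a fixed ratio of output range to noise, this infimum is worse than least squares by a factor $e^{\Omega(n^{1/p}\log n)}$ for every input law. For $p=1$ the order of the exponent is optimal (Theorem~\ref{thm:cost}).
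\end{enumerate}

Several ingredients are classical. Functions of the output serve as instruments in errors-in-variables models~\cite{lewbel}, our existence condition is phrased through inverse regression~\cite{li}, and the noise correction is Stein's identity~\cite{stein}. We also use the projection argument of semiparametric theory~\cite{bkrw}, the auxiliary averaging variable of gradient temporal-difference learning~\cite{sutton}, iterate averaging~\cite{pj}, and moment matching for Gaussian mixtures~\cite{wy}. The linear algebra in Theorem~\ref{thm:class} is an infinitesimal rigidity argument of the kind used for Gram matrix completion~\cite{sc}.

Section~\ref{sec:frame} defines the class of methods, and Section~\ref{sec:local} classifies their estimating functions. Section~\ref{sec:alg} gives the algorithm and the matching bound, which Section~\ref{sec:cost} compares with least squares. Section~\ref{sec:app} applies the results to a feeder, and Section~\ref{sec:concl} concludes.

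\subsection{Definitions and Notation}

Matrices are set in boldface, $\A^+$ is the pseudoinverse, and $\partial$ denotes a Jacobian. The agents form a connected undirected graph with diameter $\Delta$ and Laplacian $\p$. A function is \emph{tempered} if it is smooth and each of its derivatives, including the function itself, is bounded by a polynomial in $\|y\|$, uniformly for the other arguments in compact sets.

Fix an integer $r\ge0$. Two agents, or sets of agents, are \emph{far} if their graph distance exceeds $r$. A function is \emph{$r$-local} if its mixed derivative in $u_i$ and $u_j$ vanishes whenever $i$ and $j$ are far. For example, any sum of terms that each involve the inputs within $k$ hops of some agent is $2k$-local.

\section{Latest-Sample System Framework}\label{sec:frame}

Let $u_i\in\U_i$ and $\U:=\prod_i\U_i$. We write
\[
s(u):=\phi(u,\theta^\star),\qquad \F(u):=\partial_\theta\phi(u,\theta^\star)\in\R^{p\times n}.
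\]

\begin{assmp}\label{as:data}
Each $\U_i$ is compact and convex with non-empty interior, and each $\phi_i$ is smooth. The inputs $u(t)$ are i.i.d.\ with an unknown law $\mu$ on $\U$. The noises $\eps(t)$ are i.i.d.\ $N(0,\sigma^2\I_p)$, independent of the inputs, with $\sigma>0$ known. Finally, $\J_c:=\sigma^{-2}\E[\F^\top\F]\succ0$.
\end{assmp}

The score of one sample is $\ell:=\sigma^{-2}\F^\top\eps$. Its covariance $\J_c$ is the centralized Fisher information, so least squares has asymptotic covariance $\J_c^{-1}$.

An \emph{$r$-local latest-sample method} is a recursion
\begin{equation}\label{eq:method}
x(t+1)=x(t)+\eta_tH(x(t),u(t),y(t)),\quad \eta_t\to0,
\end{equation}
on a finite-dimensional vector space, together with a smooth read-out $\pi(x)\in\R^n$. The map $H$ is tempered and $r$-local. The state may contain any number of auxiliary variables, and $H$ may depend on all of them. Network-wide sums are allowed. What is excluded is a nonlinear interaction between the current inputs of far agents. For smooth models, Algorithm~2 of~\cite{kcw} has this form with $r=0$. Buffers and filters whose gains do not vanish retain recent samples and are outside the class.

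Let $\bar H(x;\mu',\theta')$ be the mean of $H$ when the input law is $\mu'$ and the parameter is $\theta'$. Suppose that $\bar H(x^\star;\mu,\theta^\star)=0$ and that $\D:=\partial_x\bar H(x^\star;\mu,\theta^\star)$ is Hurwitz. The implicit function theorem continues $x^\star$ to an equilibrium $x^\star(\mu',\theta')$ for $\theta'$ near $\theta^\star$ and $\mu'$ near $\mu$ in total variation. We call the method \emph{regular} if such an $x^\star$ exists and
\begin{equation}\label{eq:regular}
\pi(x^\star(\mu',\theta'))=\theta'
\end{equation}
for all these pairs. Thus a regular method does not rely on exact knowledge of how the inputs depend on each other. Its \emph{influence function} and \emph{asymptotic covariance} are
\begin{equation}\label{eq:infl}
g:=-\partial\pi(x^\star)\,\D^{-1}H(x^\star,u,y),\qquad \V:=\E[gg^\top].
\end{equation}
This is the usual sandwich covariance, which describes the averaged iterates~\cite{pj}. All our lower bounds are statements about $\V$. An estimate with covariance $\V/T$ has excess squared prediction error $\sigma^2\tr(\J_c\V)/T$ to leading order, and least squares has $\tr(\J_c\V)=n$.

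Let $\A_i:=\partial s/\partial u_i$, which depends only on $u_i$. For a set $S$ of agents, let $\A_S:=[\A_i]_{i\in S}$ be the horizontal concatenation. We say that $S$ \emph{steers the output} if $\A_S$ has rank $p$ for a dense set of inputs $u_S$.

\begin{assmp}\label{as:sep}
There are three pairwise far sets $S_1,S_2,S_3$, each of which steers the output, and every agent is far from at least one of them.
\end{assmp}

This holds if every set of $p$ agents steers the output and
\begin{equation}\label{eq:diam}
\Delta\ge 2r+3p-1 .
\end{equation}
Indeed, take three runs of $p$ consecutive agents on a shortest path of length $\Delta$, with successive runs at distance $r+1$. The outer runs are more than $2r$ apart, so no agent is within distance $r$ of both.

\section{The Distributed Reformulation and Local Estimating Functions}\label{sec:local}

The reformulation in~\cite{kcw} introduces a time-invariant variable $w$ and minimizes
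\begin{equation}\label{eq:lifted}
\sum_{t=1}^T\sum_{i=1}^N\Big\|\phi_i(u_i(t),\theta_i)-y(t)-\sum_j\p_{ij}w_j\Big\|^2
\end{equation}
over $(\theta,w)$. A single $w$ cannot absorb disagreements that change with $t$, even without noise.

\begin{lemma}\thmtitle{Bias of the reformulation}\label{lem:bias}
Let $p=1$, $\phi_i=\theta_iu_i$ and $y(t)=s(u(t))$. Suppose that $\sum_tu(t)=0$ and $\sum_tu(t)u(t)^\top=T\I_N$. Then the least-squares solution is $\theta^\star$, while every minimizer of~\eqref{eq:lifted} has $\theta=\theta^\star/N$.
\end{lemma}
\begin{proof}
The data are fitted exactly by $\theta^\star$ and by no other vector. Since $\sum_ty(t)=0$ and $\sum_tu_i(t)y(t)=T\theta_i^\star/N$, the objective~\eqref{eq:lifted} equals $T\|\theta-\theta^\star/N\|^2+T\|\p w\|^2$ plus a constant.
\end{proof}

Thus the equivalence in~\cite[Lemma~1]{kcw} fails. Its proof imposes stationarity for each $t$, although only the sum over $t$ must vanish. The regret bound in~\cite{kcw} refers to~\eqref{eq:lifted} and does not control the model error.

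To see what a correct method can use, we look for local functions with mean zero for every input. One family comes from the broadcast output. For a tempered $\psi:\R^p\to\R^p$, define
\begin{equation}\label{eq:stein}
g_\psi(u,y):=\psi(y)^\top(y-s(u))-\sigma^2\dv\psi(y),
\end{equation}
and put $\bar\psi(v):=\E\psi(v+\eps)$. Since $s$ is additive, $g_\psi$ is $0$-local.

\begin{lemma}\thmtitle{Stein identities}\label{lem:stein}
Under Assumption~\ref{as:data}, for all fixed $u\in\U$ and $v\in\R^p$,
\begin{equation}\label{eq:smean}
\E\, g_\psi(u,v+\eps)=\bar\psi(v)^\top(v-s(u)).
\end{equation}
For a random sample $(u,y)$,
\begin{align}
\E[g_\psi\ell]&=\E[\F^\top\psi(y)]=\E[\F^\top\bar\psi(s)],\label{eq:scov}\\
\E[g_\psi^2]&=\sigma^2\E\|\psi(y)\|^2+\sigma^4\E\tr[(\partial\psi(y))^2].\label{eq:svar}
\end{align}
\end{lemma}
\begin{proof}
For a tempered scalar function $\zeta$, Gaussian integration by parts gives
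\[
\E[(\psi^\top\eps-\sigma^2\dv\psi)\,\zeta]=\sigma^2\E[\psi^\top\nabla\zeta],
\]
with all functions evaluated at $v+\eps$. Taking $\zeta=1$ gives~\eqref{eq:smean}. Now condition on $u$ and set $v=s(u)$. Taking for $\zeta$ the coordinates of $y-s(u)$ gives~\eqref{eq:scov}. Finally take $\zeta=g_\psi(u,\cdot)$, whose gradient is $\psi+(\partial\psi)^\top\eps-\sigma^2\nabla\dv\psi$. One more integration by parts gives
\[
\E[\psi^\top(\partial\psi)^\top\eps]=\sigma^2\E\big[\tr[(\partial\psi)^2]+\psi^\top\nabla\dv\psi\big],
\]
and~\eqref{eq:svar} follows.
\end{proof}

The next result shows that there are no other such functions.

\begin{theorem}\thmtitle{Classification}\label{thm:class}
Let Assumptions~\ref{as:data} and~\ref{as:sep} hold. Let $g(u,y)$ be scalar, tempered and $r$-local, with $\E\,g(u,s(u)+\eps)=0$ for every fixed $u\in\U$. Then $g=g_\psi$ for some tempered $\psi$.
\end{theorem}
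\begin{proof}
Put $G(u,v):=\E\,g(u,v+\eps)$. This function is smooth and $r$-local, and $G(u,s(u))=0$. As Gaussian convolutions, $G$ and $\nabla_uG$ are real-analytic in $v\in\R^p$. We write $\nabla_i$ and $\nabla_S$ for gradients in $u_i$ and $u_S$.

Let $\U^\circ$ be the set of interior points of $\U$ at which all three matrices $\A_{S_k}$ have rank $p$. It is open and dense. It is also a product set, with one factor for each $S_k$ and one for each remaining agent. Put $h(u):=\nabla_vG(u,s(u))$. Differentiating $G(u,s(u))=0$ gives
\begin{equation}\label{eq:first}
\nabla_iG(u,s(u))=-\A_i^\top h(u).
\end{equation}
The proof rests on three claims.

\smallskip
\textit{Claim 1: Near each point of $\U^\circ$, $h$ is a smooth function of $s(u)$.}

\textit{Proof.} Let $\mathbf B_i:=\partial_{u_i}\nabla_vG$ and $\mathbf Q:=\nabla_v^2G$, both evaluated at $(u,s(u))$. Then $\partial_{u_i}h=\mathbf B_i+\mathbf Q\A_i$. Differentiate~\eqref{eq:first} in $u_j$, where $j$ is far from $i$. By locality,
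\[
\mathbf B_i^\top\A_j=-\A_i^\top(\mathbf B_j+\mathbf Q\A_j).
\]
With $\W_i:=\mathbf B_i+\frac12\mathbf Q\A_i$, this becomes
\begin{equation}\label{eq:rigid}
\W_i^\top\A_j+\A_i^\top\W_j=0\quad\text{for all far }i,j .
\end{equation}
Apply~\eqref{eq:rigid} to the blocks $S_k$ and $S_l$ with $k\ne l$, and multiply by a right inverse of $\A_{S_l}$. This shows that $\W_{S_k}=\bOm_k\A_{S_k}$ for some $p\times p$ matrix $\bOm_k$. Substituting back and using the ranks gives $\bOm_l=-\bOm_k^\top$ for all $k\ne l$. Because there are three indices, the matrices $\bOm_k$ all equal one skew-symmetric matrix $\bOm$.

For any agent $i$, choose $S\in\{S_1,S_2,S_3\}$ far from $i$. Then~\eqref{eq:rigid} gives $(\W_i^\top+\A_i^\top\bOm)\A_S=0$, so $\W_i=\bOm\A_i$. Hence $\partial h=(\bOm+\frac12\mathbf Q)\,\partial s$. Since $s$ is a submersion on $\U^\circ$ and $\partial h$ vanishes on $\ker\partial s$, the claim follows. \hfill$\square$

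\smallskip
\textit{Claim 2: For each $u\in\U^\circ$ there is an analytic $\chi_u:\R^p\to\R^p$ such that}
\begin{equation}\label{eq:second}
\nabla_iG(u,v)=-\A_i^\top\chi_u(v)\quad\text{for all $i$ and $v$}.
\end{equation}

\textit{Proof.} By Claim~1, write $h=\chi\circ s$ near $u$. Fix $i$ and a set $S$ far from $i$ as above. Varying $u_S$ changes neither the function $\nabla_iG(u,\cdot)$ nor $\A_i$, while $s$ covers a neighborhood of $s(u)$. So~\eqref{eq:first} gives $\nabla_iG(u,v)=-\A_i^\top\chi(v)$ for all $i$ and all $v$ near $s(u)$. On that neighborhood $\chi$ agrees with the analytic function $\chi_u:=-(\A_{S_1}^\top)^+\nabla_{S_1}G(u,\cdot)$. Analytic continuation gives~\eqref{eq:second} for all $v$. \hfill$\square$

\smallskip
\textit{Claim 3: The function $\chi_u$ does not depend on $u\in\U^\circ$.}

\textit{Proof.} By~\eqref{eq:second}, $\chi_u=-(\A_S^\top)^+\nabla_SG(u,\cdot)$ for each of the three sets $S$. By locality and convexity of $\U$, this expression does not depend on the inputs of agents far from $S$. Each factor of $\U^\circ$ belongs to agents that are all far from one of the three sets. So $\chi_u$ is unchanged when one factor is changed, and finitely many such changes connect any two points of $\U^\circ$. \hfill$\square$

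\smallskip
Write $\chi$ for the common function. Fix $u^0\in\U^\circ$ and put $\psi(y):=-(\A_{S_1}^\top)^+\nabla_{S_1}g(u^0,y)$, with $\A_{S_1}$ evaluated at $u^0$. Then $\psi$ is tempered and $\bar\psi=\chi$. By~\eqref{eq:second}, the function
\[
G(u,v)-\chi(v)^\top(v-s(u))
\]
has zero gradient in $u$ on $\U^\circ$, and hence on $\U$. It is therefore an analytic function of $v$ alone. It vanishes on $s(\U)$, which has an interior point, so it is zero. By~\eqref{eq:smean}, the Gaussian convolution of $(g-g_\psi)(u,\cdot)$ is zero for each $u$. This convolution is injective on functions of polynomial growth, so $g=g_\psi$.
\end{proof}

For $p=1$, the diameter in~\eqref{eq:diam} cannot be lowered in Theorem~\ref{thm:class}. Take a path with $2r+2$ agents, so that $\Delta=2r+1$, and let $\phi_i=\theta_iu_i$ with all $\theta_i^\star\ne0$. Write $s=s_L+s_R$ for the contributions of the two halves. Then $s_L^2-(y-s_R)^2+\sigma^2$ is $r$-local and has mean zero for every $u$. It is not affine in $u$, whereas every $g_\psi$ is.

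\section{Online Model Update Algorithm and the Information Bound}\label{sec:alg}

Let $\mathcal T$ be the closure of the linear space $\{g_\psi\}$ in $L^2$ of the law of $(u,y)$. Let $\ell^\circ$ be the componentwise orthogonal projection of the score $\ell$ on $\mathcal T$. We define the \emph{latest-sample information} as $\J:=\E[\ell^\circ\ell^{\circ\top}]$. By Lemma~\ref{lem:stein}, for $a\in\R^n$,
\begin{equation}\label{eq:J}
a^\top\J a=\sup_\psi\frac{\big(\E[\psi(y)^\top\F a]\big)^2}{\sigma^2\E\|\psi(y)\|^2+\sigma^4\E\tr[(\partial\psi(y))^2]},
\end{equation}
where $0/0:=0$. Neither the graph nor $r$ appears in this formula.

\begin{lemma}\thmtitle{Positivity of $\J$}\label{lem:pos}
Under Assumption~\ref{as:data}, $\J\succ0$ if and only if
\begin{equation}\label{eq:cond}
\E[\F(u)a\mid s(u)]=0\ \text{ a.s.}\quad\Longrightarrow\quad a=0 .
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:scov}, $a^\top\J a=0$ if and only if $\E[\bar\psi(s)^\top\F a]=0$ for all tempered $\psi$. The map $\psi\mapsto\bar\psi$ is a bijection on polynomial maps, and these are dense among continuous maps on the compact set $s(\U)$. So the condition is equivalent to $\E[\F a\mid s]=0$.
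\end{proof}

The equations $\E g_\psi=0$ are additive over the agents and do not change with time. They are therefore suited to the static reformulation of~\cite{hms}. Fix a tempered matrix of instruments $\bPsi(y)=[\psi_1(y),\dots,\psi_n(y)]$. Let $\dv\bPsi$ and $g_{\bPsi}$ be the vectors with entries $\dv\psi_k$ and $g_{\psi_k}$, and put $\bGam:=\E[\bPsi(y)^\top\F(u)]$. In Algorithm~\ref{alg}, agent $i$ keeps $\theta_i$ and two vectors $w_i,z_i\in\R^n$. We initialize with $\sum_iw_i=0$, which the updates preserve, and regard this constraint as part of the state space.

\begin{algorithm}[ht]
\textbf{For} $t=1,2,\dots$, with all right-hand sides at time $t$:\\
- Receive $y$, and exchange $w_i,z_i$ with the neighbors\\
- $b_i=\bPsi(y)^\top\big(y-\phi_i(u_i,\theta_i)\big)-\sigma^2\dv\bPsi(y)$\\
- $z_i(t+1)=z_i+\eta_t\big(b_i-z_i-\sum_j\p_{ij}w_j\big)$\\
- $w_i(t+1)=w_i+\eta_t\sum_j\p_{ij}z_j$\\
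- $\theta_i(t+1)=\theta_i+\eta_t\,\partial_{\theta_i}\phi_i(u_i,\theta_i)^\top\bPsi(y)\,z_i$
\caption{Output-Instrumented Update at Agent $i$}
\label{alg}
\end{algorithm}

Let $\bar\theta(t):=t^{-1}\sum_{\tau\le t}\theta(\tau)$. We measure regret in the true model error,
\begin{align*}
\mathcal R_T:={}&\frac12\sum_{t=1}^T\|y(t)-\phi(u(t),\bar\theta(t))\|^2\\
&-\min_\theta\frac12\sum_{t=1}^T\|y(t)-\phi(u(t),\theta)\|^2 .
\end{align*}

\begin{theorem}\thmtitle{Performance of Algorithm~\ref{alg}}\label{thm:alg}
Let Assumption~\ref{as:data} hold. The graph may be any connected graph.
\begin{enumerate}
\item[(i)] If $\bGam$ is invertible, Algorithm~\ref{alg} is a regular $0$-local method with
$\V=\bGam^{-1}\E[g_{\bPsi}g_{\bPsi}^\top]\bGam^{-\top}$.
\item[(ii)] If~\eqref{eq:cond} holds, there are instruments, depending on $(\mu,\theta^\star)$, for which $\bGam$ is invertible and $\V$ is arbitrarily close to $\J^{-1}$.
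\item[(iii)] Suppose that $\bGam$ is invertible, each $\phi_i$ is affine in $\theta_i$, and $\eta_t=ct^{-\alpha}$ with $c>0$ and $\frac12<\alpha<1$. Then, from any initial state,
\begin{gather*}
T\,\E[(\bar\theta(T)-\theta^\star)(\bar\theta(T)-\theta^\star)^\top]\to\V,\\
\E\mathcal R_T=\tfrac{\sigma^2}{2}\tr(\J_c\V)\log T+o(\log T).
\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Each coordinate of the update involves at most one input $u_i$, so the method is $0$-local. Let the data come from $(\mu',\theta')$. At $\theta=\theta'$ we have $\sum_i\E b_i=0$ by~\eqref{eq:smean}. Since the graph is connected, there is a unique $w'$ with $\sum_iw_i'=0$ and $\sum_j\p_{ij}w_j'=\E b_i$ for all $i$. Thus $(\theta,w,z)=(\theta',w',0)$ is an equilibrium, and it depends continuously on $(\mu',\theta')$.

To linearize at $(\mu,\theta^\star)$, let $\mathbf C_i:=\E[\bPsi^\top\partial_{\theta_i}\phi_i]$ and define
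\[
\K(\theta,w):=\Big(\mathbf C_i\theta_i+\sum_j\p_{ij}w_j\Big)_{i=1}^N .
\]
The domain and the target of $\K$ both have dimension $Nn$. The blocks of $\K(\theta,w)$ sum to $N\bGam\theta$. So $\K(\theta,w)=0$ forces $\theta=0$ and then $w=0$, and $\K$ is invertible. In the variables $((\theta,w),z)$,
\[
\D=\begin{bmatrix}0&\K^\top\\-\K&-\I\end{bmatrix}.
\]
Second derivatives of $\phi_i$ do not appear because $z=0$. The eigenvalues of $\D$ solve $\lambda^2+\lambda+\kappa^2=0$, where $\kappa>0$ is a singular value of $\K$. Hence $\D$ is Hurwitz, and the equilibria found above give~\eqref{eq:regular}.

At the equilibrium, only the $z$-component of $H$ is non-zero, and its blocks sum to $Ng_{\bPsi}$. Write $-\D^{-1}H=((\theta^1,w^1),z^1)$. Then $z^1=0$, and $\K(\theta^1,w^1)$ equals this $z$-component. Summing the blocks gives the influence function $g=\theta^1=\bGam^{-1}g_{\bPsi}$.

(ii) Choose instruments with $g_{\bPsi}\to\ell^\circ$ in $L^2$. By~\eqref{eq:scov}, $\bGam=\E[g_{\bPsi}\ell^\top]\to\J$. Also $\E[g_{\bPsi}g_{\bPsi}^\top]\to\J$, and $\J\succ0$ by Lemma~\ref{lem:pos}. So $\V\to\J^{-1}$.

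(iii) We follow the averaging argument of~\cite{pj}. The recursion is now affine, and $\tilde x_t:=x(t)-x^\star$ satisfies
\[
\tilde x_{t+1}=\tilde x_t+\eta_t(\D_t\tilde x_t+H_t).
\]
The pairs $(\D_t,H_t)$ are i.i.d., with mean $(\D,0)$ and finite second moments. Take $\mathbf L\succ0$ with $\D^\top\mathbf L+\mathbf L\D=-\I$, and put $\nu_t:=\E[\tilde x_t^\top\mathbf L\tilde x_t]$. For some $c_1,c_2>0$ and all large $t$,
\[
\nu_{t+1}\le(1-c_1\eta_t)\nu_t+c_2\eta_t^2 .
\]
Since $\eta_{t+1}/\eta_t=1-o(\eta_t)$, induction gives $\nu_t=O(\eta_t)$. Summing the recursion over $t\le T$,
\[
\D\sum_t\tilde x_t=-\sum_tH_t-\sum_t(\D_t-\D)\tilde x_t+\sum_t\frac{\tilde x_{t+1}-\tilde x_t}{\eta_t}.
\]
The second sum on the right is a martingale with second moment $O(T^{1-\alpha})$. By summation by parts, the third has $L^2$ norm $O(T^{\alpha/2})$. Therefore $\sqrt T(\bar\theta(T)-\theta^\star)$ differs from $T^{-1/2}\sum_tg(u(t),y(t))$ by $o(1)$ in $L^2$. This proves the first limit.

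The estimate $\bar\theta(t)$ is independent of sample $t$. Its expected loss therefore exceeds that of $\theta^\star$ by $\sigma^2(\tr(\J_c\V)+o(1))/(2t)$. The minimizer in hindsight improves on $\theta^\star$ by half the squared norm of a projection of the noise on at most $n$ dimensions. This has mean at most $n\sigma^2/2$. Summing over $t$ gives the regret.
\end{proof}

The tuning in (ii) affects only efficiency. Fixed instruments give a regular method at every $(\mu,\theta^\star)$ where $\bGam$ is invertible. We now show that no other construction does better.

\begin{theorem}\thmtitle{Exact limit of latest-sample methods}\label{thm:limit}
Let Assumptions~\ref{as:data} and~\ref{as:sep} hold. A regular $r$-local latest-sample method exists if and only if~\eqref{eq:cond} holds. In that case every such method satisfies $\V\succeq\J^{-1}$, and $\J^{-1}$ is a limit of covariances of regular $0$-local methods.
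\end{theorem}
\begin{proof}
Existence and the last assertion follow from Theorem~\ref{thm:alg}. Conversely, take a regular method. Its influence function $g$ is tempered and $r$-local, since it is a constant matrix times $H(x^\star,\cdot,\cdot)$.

Fix $u\in\U$ and let $\mu'=(1-\tau)\mu+\tau\delta_u$, where $\delta_u$ is the point mass at $u$. Differentiating~\eqref{eq:regular} at $\tau=0$ gives
\[
0=-\partial\pi(x^\star)\D^{-1}\E H(x^\star,u,s(u)+\eps)=\E\,g(u,s(u)+\eps).
\]
By Theorem~\ref{thm:class}, every component of $g$ lies in $\mathcal T$.

Next differentiate~\eqref{eq:regular} in $\theta'$. Integration by parts gives $\partial_\theta\bar H=\E[\partial_yH\,\F]=\E[H\ell^\top]$, and so
\[
\I_n=\E[g\ell^\top]=\E[g\ell^{\circ\top}].
\]
Hence no non-trivial combination $a^\top\ell^\circ$ vanishes. Thus $\J\succ0$, and~\eqref{eq:cond} holds by Lemma~\ref{lem:pos}. Finally, $\V-\J^{-1}$ is the covariance of $g-\J^{-1}\ell^\circ$, so it is positive semidefinite.
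\end{proof}

Consider one output that each agent can steer. As long as $2r+2\le\Delta$, increasing $r$ does not improve the best covariance at all. For $r\ge\Delta$, the ordinary least-squares gradient is $r$-local and attains $\J_c^{-1}$.

\section{The Cost of Discarding Samples}\label{sec:cost}

We next compare $\J$ with $\J_c$. Let $M$ be the number of balls of radius $\sigma/2$ needed to cover $s(\U)$. If $p=1$ and $s(\U)$ has length $L>0$, then $M=\lceil L/\sigma\rceil$. Because~\eqref{eq:model} is an average, $M$ stays bounded as $N$ grows when $p$ and $\sigma$ are fixed and the $\phi_i$ are uniformly bounded.

\begin{theorem}\thmtitle{Factorial loss of efficiency}\label{thm:cost}
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{as:data} and~\ref{as:sep} hold, and let $k\ge1$ be an integer with $Mp\binom{k+p}{p}<n$. Then every regular $r$-local latest-sample method satisfies
\[
\tr(\J_c\V)\ge k!/13 .
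\]
For fixed $p$ and $M$, the best such bound is $e^{\Omega(n^{1/p}\log n)}$.
\item[(ii)] For each $\sigma>0$ there is a constant $C$ with the following property. For every $n\ge2$ there is a linear model with $N=n$, $p=1$ and $s(\U)=[-1,1]$, and an input law, such that Algorithm~\ref{alg} with suitable instruments has $\tr(\J_c\V)\le e^{Cn\log n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Rescale the output so that $\sigma=1$. Partition $s(\U)$ into $M$ measurable cells, each inside a ball of radius $\frac12$. For $a\in\R^n$, put $f:=\F a\in\R^p$. Impose
\begin{equation}\label{eq:match}
\E\big[f\,q(s)\,1\{s\in Z\}\big]=0
\end{equation}
for each cell $Z$ and each polynomial $q$ of degree at most $k$. These are $Mp\binom{k+p}{p}<n$ linear equations, so they have a solution $a\ne0$. We bound the correlation of $a^\top\ell=f^\top(y-s)$ with an arbitrary $g_\psi$.

On each cell, translate $s$ and $y$ by the center of its ball, so that $\|s\|\le\frac12$. Let $\gamma$ be the standard Gaussian measure in $y$, and let $\|\cdot\|_m$ be the $L^m(\gamma)$ norm. Given $u$, the density of $y$ with respect to $\gamma$ is
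\[
\Lambda=e^{s^\top y-\|s\|^2/2}=\sum_{l\ge0}\Lambda_l,\quad
\Lambda_l:=\sum_{|\beta|=l}\frac{s^\beta\mathrm{He}_\beta(y)}{\beta!},
\]
where $\mathrm{He}_\beta$ are the Hermite polynomials. Holding $f$ fixed, put $R_l:=f^\top\nabla_s\Lambda_l$. Then $f^\top(y-s)\Lambda=\sum_{l\ge1}R_l$.

For fixed $y$, the function $g_\psi$ is affine in $s$. So for $l\le k$, the product $g_\psi R_l$ is the inner product of $f$ with a polynomial map of degree at most $k$ in $s$. By~\eqref{eq:match}, its mean over each cell is zero. With $R:=\sum_{l>k}R_l$, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:cs}
\begin{aligned}
\big(\E[g_\psi\,a^\top\ell]\big)^2&=\Big(\E_\mu\int g_\psi R\,d\gamma\Big)^2\\
&\le\E[g_\psi^2]\;\E_\mu\int R^2\Lambda^{-1}d\gamma .
\end{aligned}
\end{equation}

We have $\int\Lambda_l(s,y)\Lambda_l(s',y)\,d\gamma=(s^\top s')^l/l!$. Differentiating along $f$ in both $s$ and $s'$ gives
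\[
\|R_l\|_2^2\le l^2\|s\|^{2l-2}\|f\|^2/l! .
\]
Each $R_l$ is a combination of Hermite polynomials of degree $l$. For such terms, Gaussian hypercontractivity~\cite{nelson} states that $\|\sum_lR_l\|_4^2\le\sum_l3^l\|R_l\|_2^2$. Also $\|\Lambda^{-1}\|_2=e^{3\|s\|^2/2}\le e^{3/8}$. Setting $j=l-1$, we obtain
\begin{align*}
\int R^2\Lambda^{-1}d\gamma&\le\|R\|_4^2\,\|\Lambda^{-1}\|_2\\
&\le 3e^{3/8}\|f\|^2\sum_{j\ge k}\frac{(j+1)(3/4)^j}{j!}\le\frac{13}{k!}\|f\|^2 .
\end{align*}
The last step uses $(j+1)(3/4)^j\le27/16$ and $\sum_{j\ge k}1/j!\le(e-1)/k!$.

By~\eqref{eq:cs}, $a^\top\J a\le(13/k!)\,a^\top\J_ca$. Theorem~\ref{thm:limit} then gives
\[
\tr(\J_c\V)\ge\tr(\J_c\J^{-1})\ge k!/13 .
\]
Since $\binom{k+p}{p}\le(k+1)^p$, we may take $k$ of order $(n/(Mp))^{1/p}$.

(ii) Take $\phi_i=\theta_iu_i$, $\U_i=[-1,1]$ and $\theta_i^\star=1$. Let $\xi$ be uniform on $[-\frac12,\frac12]$, and set $u_i=\xi+q_i(\xi)$. Here $q_1,\dots,q_{n-1}$ are the monomials of degree less than $n$ other than $\xi$, each divided by $2n$, and $q_n:=-\sum_{i<n}q_i$. Then $u\in\U$ and $s(u)=\xi$. The $u_i$ form a basis of the polynomials in $\xi$ of degree less than $n$. So $\J_c\succ0$, and each $a\ne0$ gives $\F a=q(\xi)$ for a non-zero polynomial $q$ of degree less than $n$.

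Let $\psi$ be the polynomial with $\bar\psi=q$. Then $\E[\psi(y)\F a]=\E q^2$. The Hermite expansion gives $\E[\psi(y)^2\mid\xi]=\sum_j\sigma^{2j}q^{(j)}(\xi)^2/j!$, and likewise for $\psi'$. Hence, by~\eqref{eq:svar},
\[
\E[g_\psi^2]=\sigma^2\sum_{j<n}\frac{(j+1)\sigma^{2j}}{j!}\,\E[(q^{(j)})^2].
\]
The $L^2$ Markov inequality~\cite{hst} states that $\E[(q')^2]\le C_0n^4\,\E q^2$ for all polynomials of degree less than $n$, with $C_0$ absolute. Iterating it gives $\E[g_\psi^2]\le\sigma^2e^{C_1n\log n}\E q^2$, where $C_1$ depends only on $\sigma$. By~\eqref{eq:J}, $\J\succeq e^{-C_1n\log n}\J_c$. Theorem~\ref{thm:alg}(ii) completes the proof.
\end{proof}

A single stored sample removes the factorial loss. Suppose that the model is affine in $\theta$ and that one round of communication takes place per sample. Let the agents hold one sample while its residual is summed along a shortest-path tree and sent back, which takes at most $2\Delta$ rounds. They then take an exact gradient step, and they ignore the samples that arrived meanwhile. This is stochastic gradient descent on one sample in every $2\Delta+1$. The proof of Theorem~\ref{thm:alg}(iii) applies with $\D=-\sigma^2\J_c$, and gives the asymptotic covariance $(2\Delta+1)\J_c^{-1}$.

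\section{Application Example}\label{sec:app}

We apply the results to the linear injection-to-voltage model used in~\cite{kcw}. The figures below are evaluations of the theorems, not simulations.

\subsection{A Feeder with One Sensor}

Let $N\ge2r+3$ agents lie on a path, with $\phi_i=\theta_iu_i$, $\U_i=[-1,1]$ and all $\theta_i^\star\ne0$. Assumption~\ref{as:sep} holds by~\eqref{eq:diam}.

First let $u$ be uniform on the unit ball, so that $\J_c$ is a multiple of the identity. For $a\perp\theta^\star$ with $a\ne0$, the reflection that reverses $a$ preserves $\mu$ and $s$, and changes the sign of $\F a$. So~\eqref{eq:cond} fails. Although the problem is perfectly conditioned, no regular $r$-local method exists.

Next let the input law be arbitrary subject to Assumption~\ref{as:data}. Take $N=201$ and a voltage range of $10\sigma$. Theorem~\ref{thm:cost} applies with $M=10$ and $k=19$, so every regular $r$-local method has $\tr(\J_c\V)>9\times10^{15}$. With one stored sample this quantity is $401\cdot201<10^5$, and with centralized least squares it is $201$.

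\subsection{A Fully Instrumented Feeder}

Assumption~\ref{as:sep} requires at least three times as many inputs as outputs. It does not cover feeders with a sensor at every bus, such as the test case of~\cite{kcw}. Theorem~\ref{thm:alg} still applies to them. If $s$ is injective on $\U$, then $\E[\F a\mid s]=\F a$, and~\eqref{eq:cond} follows from $\J_c\succ0$.

For instance, let $s(u)=\A u$ with $\A$ square and invertible, let $\theta=\operatorname{vec}(\A)$, and suppose that $\E[uu^\top]\succ0$. The instruments $\bPsi(y)=y^\top\otimes\I_p$ require no knowledge of $\A$ or $\mu$. They give the invertible matrix $\bGam=(\A\E[uu^\top])\otimes\I_p$. Under Assumption~\ref{as:data}, Algorithm~\ref{alg} then converges to the true model with logarithmic regret and stores no samples.

\section{Conclusion}\label{sec:concl}

For i.i.d.\ inputs, Gaussian noise of known variance and networks that satisfy the separation condition, we determined the best asymptotic covariance of regular latest-sample model updates. Such methods can use only what the broadcast output reveals about each agent's input. With a fixed number of sensors of fixed resolution, the resulting loss grows faster than any power of the number of parameters. For affine models, one stored sample reduces it to a factor of the order of the diameter. Two cases remain open: inputs generated in closed loop, and the exact covariance bound on networks too small for Assumption~\ref{as:sep}.

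\begin{thebibliography}{99}
\bibitem{kcw} V. Khatana, C.-Y. Chang, and W. Wang, ``Adaptive online model update algorithm for predictive control in networked systems,'' arXiv:2405.00637, 2024.
\bibitem{kmp} S. Kar, J. M. F. Moura, and H. V. Poor, ``Distributed linear parameter estimation: Asymptotically efficient adaptive strategies,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.
\bibitem{slv} T. R. V. Steentjes, M. Lazar, and P. M. J. Van den Hof, ``A recursive estimation approach to distributed identification of large-scale multi-input-single-output FIR systems,'' arXiv:1807.08141, 2018.
\bibitem{yys} B. Ying, K. Yuan, and A. H. Sayed, ``Supervised learning under distributed features,'' arXiv:1805.11384, 2018.
\bibitem{rar} A. Ryabchenko, I. Attias, and D. M. Roy, ``Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs,'' arXiv:2503.19856, 2025.
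\bibitem{hms} Y. Huang, Z. Meng, and J. Sun, ``Scalable distributed least square algorithms for large-scale linear equations via an optimization approach,'' \emph{Automatica}, vol.~146, 2022.
\bibitem{dgm} X. D'Haultfoeuille, C. Gaillac, and A. Maurel, ``Linear regressions with combined data,'' NBER Working Paper 34507, 2025.
\bibitem{lewbel} A. Lewbel, ``Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D,'' \emph{Econometrica}, vol.~65, 1997.
\bibitem{li} K.-C. Li, ``Sliced inverse regression for dimension reduction,'' \emph{J. Amer. Statist. Assoc.}, vol.~86, 1991.
\bibitem{stein} C. M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol.~9, 1981.
\bibitem{bkrw} P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner, \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins Univ. Press, 1993.
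\bibitem{sutton} R. S. Sutton \emph{et al.}, ``Fast gradient-descent methods for temporal-difference learning with linear function approximation,'' in \emph{Proc. ICML}, 2009.
\bibitem{pj} B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol.~30, 1992.
\bibitem{wy} Y. Wu and P. Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Ann. Statist.}, vol.~48, 2020.
\bibitem{sc} A. Singer and M. Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~31, 2010.
\bibitem{nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol.~12, 1973.
\bibitem{hst} E. Hille, G. Szeg\H{o}, and J. D. Tamarkin, ``On some generalizations of a theorem of A. Markoff,'' \emph{Duke Math. J.}, vol.~3, 1937.
\end{thebibliography}

\end{document}
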